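# Market Making Beyond the Best Spread

Claude

*Autonomous unpublished manuscript*

## Abstract

Abernethy and Kale showed that a market maker facing adversarial prices can do almost as well as the best spread-based strategy in hindsight. We ask how much a market maker who accepts the same inventory risk can guarantee. We show that every spread-based strategy is a fixed mixture of more elementary *reversal-based* strategies, the best of which can earn up to four times as much as the best spread. If the price makes $n_\ell$ swings of at least $\ell$ ticks, the best reversal-based strategy earns at least $\max_\ell \binom{\ell+1}{2}n_\ell$ before its inventory loss. We prove that, up to lower-order terms, this is the largest guarantee that is monotone in the swing counts, for all values of those counts simultaneously. We attain it with a deterministic online algorithm that places no market orders and needs no bound on the volatility, the horizon or the spread. Its learning cost is optimal up to a constant factor.

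## 1 Introduction

How much can a market maker promise to earn from a price that goes up and down? A market maker (MM) buys as the price falls and sells as it rises. It therefore gains from oscillation and loses when the price ends far from where it began. Doubling every order doubles both the gain and the loss, so the question becomes meaningful once the loss is held fixed.

Abernethy and Kale [1], building on Chakraborty and Kearns [7], study the *spread-based* strategies $S(b)$. Such a strategy offers one share at every price outside a moving window of width $b$. Measure the price $p$ in ticks from its opening value, and write

$$c(x):=x(x+1)/2 .$$

Every spread-based strategy loses at most $c(p)$, and loses exactly that on a straight fall. The algorithm of [1] has $O(\sqrt T)$ regret to the best of these strategies, provided that price changes are bounded and that market orders are available for rebalancing.

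We ask whether the best spread is the right target. The windows of different spreads are nested, a fact that [1] uses to bound the cost of switching. Nesting also means that some combinations with *negative* weights are legal order schedules. One of them is

$$K(\ell):=(\ell+1)\,S(\ell-1)-\ell\,S(\ell).$$

This strategy also loses at most $c(p)$, and it collects $c(\ell)$ on every swing of at least $\ell$ ticks. Every $S(b)$ turns out to be an average of the $K(\ell)$, so the best $K(\ell)$ is a stronger benchmark on every price sequence.

Our main result is that this benchmark can be learned and cannot be improved. Let $n_\ell$ be the number of alternating swings of at least $\ell$ ticks (Definition 1), and let $V_T$ be the MM's value at time $T$.

**Theorem 1** *(a) There is a deterministic algorithm, with no parameters and no market orders, such that on every price sequence and at every time $T$,*

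$$V_T\ \ge\ \max_{\ell\ge1}\ c(\ell)\Big(n_\ell-19\sqrt{n_\ell\ln 2\ell}\Big)-c(p_T).$$

*(b) Let $G(n_1,n_2,\dots)$ be nondecreasing in each argument. Suppose that some strategy, possibly using market orders, ensures $V_T\ge G(n)-c(p_T)$ for all $T$ on all sequences that move one tick per round. Then for every $n\neq0$,*

$$G(n)\ \le\ \max_{\ell:\,n_\ell\ge1}\ c(\ell)\Big(n_\ell+C\sqrt{n_\ell\ln 2\ell}+C\ln 2\ell\Big),$$

*where $C$ is an absolute constant.*

Part (b) holds at each $n$ separately. Thus a monotone guarantee tailored to one pattern of swings cannot, to first order, improve on (a) even for that pattern. We also show that the factor $\sqrt{\ln 2\ell}$ in (a) is necessary.

The algorithm keeps $O(\sqrt T)$ regret to every spread under the assumptions of [1], and its regret is often negative and linear in $T$. Over a wide price range, it earns at least about twice as much as the best spread on independent uniform prices, and about four times as much on a sawtooth.

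**Related Work** The model, the strategies $S(b)$ and the nesting property come from [1]. The form "oscillation minus squared displacement" of a profit bound is due to [7]. We know of no earlier guarantee in this model against a stronger benchmark. Recent work obtains regret bounds in other models, where the MM faces private valuations or hedges each trade at once [5, 6, 12, 13]. Closest in spirit to our question is the work of Koolen and Vovk [11], who characterize what an investor who must not go bankrupt can be promised in terms of a large upcrossing.

Swing counts are classical. Their renewal structure for Brownian motion is due to Neveu and Pitman [14], and they are known to recover quadratic variation at small scales (see [16]). The moving window is the play operator of hysteresis theory, whose movement is a truncated variation [10]. The sum of swing counts in Corollary 1 is a discrete form of Picard's formula for the length of a trimmed tree (see [16, Proposition 2.6]). Up to a shift and a scaling, the position $S(\ell-1)-S(\ell)$ is Pastukhov's contrarian *kagi* strategy [15], which explains our letter $K$.

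Testing a pathwise guarantee against coin flips, and recovering a strategy from a value function, goes back to Cover [8]. It is also known that concave functions of the price can be replicated by supplying liquidity [2, 4]. Lemma 4 is a path-dependent counterpart. Our potential is a form of multi-scale exponential weights [3, 9], modified so that it never calls for a market order. The logarithm in Theorem 4 has the same origin as the one in unconstrained online learning [17].

## 2 The Trading Framework

We use the model of [1] with unit tick size. Prices are integers $p_0=0,p_1,p_2,\dots$, and a strategy starts with no cash and no shares. It has two ways to trade.

- **Limit orders.** Before round $t$ it posts a schedule $L_t:\mathbb Z\to\mathbb R_+$. If the price rises, it sells $L_t(q)$ shares at each price $q\in(p_{t-1},p_t]$. If the price falls, it buys $L_t(q)$ shares at each $q\in[p_t,p_{t-1})$.
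- **Market orders.** In round $t$ it may trade any quantity at price $p_t$.

The *value* $V_t$ is the cash plus $p_t$ times the holdings, at the end of round $t$. We call

$$U_t:=V_t+c(p_t)$$

the *earnings*. A difference of earnings between two strategies equals their difference in value.

The *tick path* of a price sequence is the word $\omega$ over $\{+,-\}$ obtained by writing a move of $k$ ticks as $k$ equal letters. A *passive rule* is a real function $h$ on words with

$$h(\emptyset)=0,\qquad h(\omega+)\le h(\omega)\le h(\omega-).$$

**Lemma 1** *For every passive rule $h$, there is a strategy using only limit orders that holds $h(\omega)$ shares after any price sequence with tick path $\omega$. Its value depends only on $\omega$, and $V(\omega\pm)=V(\omega)\pm h(\omega)$.*

PROOF: At price $p$, post $h(\omega+^{k-1})-h(\omega+^k)\ge0$ shares at $p+k$, and $h(\omega-^k)-h(\omega-^{k-1})\ge0$ shares at $p-k$, for each $k\ge1$. A jump of $k$ ticks then causes the same trades, at the same prices, as $k$ single ticks. On a single tick the trade takes place at the new price, so only the old holdings affect the value. □

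We identify a passive rule with this strategy. Define its *offset* as $z:=h+p+\frac12$. Lemma 1 gives

$$U(\omega\pm)=U(\omega)+\tfrac12\pm z(\omega). \tag{1}$$

The two possible round trips gain $h(\omega)-h(\omega+)$ and $h(\omega-)-h(\omega)$, so

$$U(\omega{+}{-})\ge U(\omega),\qquad U(\omega{-}{+})\ge U(\omega). \tag{2}$$

**Definition 1 (swing profile)** *For $\ell\ge1$, the swing count $n_\ell$ is the largest $k$ for which there are times $t_0<\dots<t_k$ with $(-1)^{i-1}(p_{t_i}-p_{t_{i-1}})\ge\ell$ for $i=1,\dots,k$. The swing profile is $n=(n_1,n_2,\dots)$.*

The times can always be moved to turning points or endpoints, so a sequence and its tick path have the same profile.

**Assumptions.** As in [1], prices are exogenous, there are no fees, shares are divisible, and order sizes are unrestricted. Unlike [1], we put no bound on the price range. Our positive results hold with or without such a bound. Our impossibility results concern guarantees that do not depend on a known range or horizon.

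## 3 Reversal-based Strategies

This section defines the new strategies and relates them to the spread-based ones. Proofs marked as sketches are given in full in Appendix A.

### 3.1 Reversal-based strategies

For an integer $b\ge0$, the strategy $S(b)$ keeps a window $[a,a+b]$, initially $[0,b]$. It posts one share at each price outside the window, and slides the window as little as possible to contain the new price. It is the passive rule $h=-a$ [1, Lemma 3], and its offset lies in $[\frac12,b+\frac12]$.

The window of $S(\ell-1)$ always lies inside that of $S(\ell)$. Hence the schedule of $K(\ell)=(\ell+1)S(\ell-1)-\ell S(\ell)$ is nonnegative.

---
**Algorithm 1** Reversal-Based Strategy $K(\ell)$

---
1: Maintain the windows $I\subset I'$ of $S(\ell-1)$ and $S(\ell)$.
2: **for** $t=1,2,\dots$ **do**
3: &emsp;Post $\ell+1$ shares at the single price in $I'\setminus I$, and one share at each price outside $I'$.
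4: &emsp;Observe $p_t$ and slide both windows.
5: **end for**

---

The two windows share an endpoint $m$. We say that $K(\ell)$ is in a *falling phase* if $m$ is the lower endpoint, and in a *rising phase* otherwise. In a falling phase it buys one share at each new low. Once the price has rebounded by $\ell$ ticks, it sells a block of $\ell+1$ shares and a rising phase begins. Rising phases are symmetric. Let $y:=|p-m|\in\{0,\dots,\ell-1\}$ be the size of the current rebound.

**Lemma 2** *The strategy $K(\ell)$ completes exactly $n_\ell$ phases. Its offset satisfies $|z|\le\ell-\frac12$, and its earnings are*

$$U^K_\ell=c(\ell)\,n_\ell+c(y).$$

PROOF:[Sketch] The offset is $y+\frac12$ in a falling phase and $-(y+\frac12)$ in a rising one. By (1), the earnings track $c(y)$ within a phase, and the phase ends when $y$ reaches $\ell$. The phases select swings greedily, which is optimal. □

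### 3.2 Structural properties of reversal-based strategies

Write $U^S_b$ for the earnings of $S(b)$.

**Lemma 3** *The strategy $S(b)$ is the mixture of the $K(\ell)$, $\ell>b$, with weights $\frac{b+1}{\ell(\ell+1)}$, which sum to one. In particular, on every price sequence,*

$$U^S_b=\sum_{\ell>b}\frac{b+1}{\ell(\ell+1)}\,U^K_\ell\ \ge 0 .$$

PROOF: For holdings and for values alike,

$$\frac{K(\ell)}{\ell(\ell+1)}=\frac{S(\ell-1)}{\ell}-\frac{S(\ell)}{\ell+1}.$$

Sum over $b<\ell\le L$. On a fixed path the holdings and value of $S(L)$ are bounded uniformly in $L$, so the remainder $S(L)/(L+1)$ tends to zero. Since the weights sum to one, the identity passes to earnings. □

**Corollary 1** *On every price sequence,*

$$\sup_b U^S_b\le\sup_\ell U^K_\ell\qquad\text{and}\qquad\max_\ell c(\ell)n_\ell\le4\sup_bU^S_b .$$

*If the prices lie in an interval of length $R$, then*

$$0\le U^S_b-\frac{b+1}{2}\sum_{\ell>b}n_\ell\le(b+1)R .$$

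PROOF: The first claim is immediate from Lemma 3. For the last, substitute Lemma 2 into Lemma 3, and use $c(y)\le c(\min\{\ell,R\})$ and $\sum_{\ell\ge1}\frac{c(\min\{\ell,R\})}{\ell(\ell+1)}=R$. Since $n_\ell$ is nonincreasing in $\ell$, it follows that $U^S_b\ge\frac12(b+1)(\ell-b)n_\ell$. For $b=\lfloor\ell/2\rfloor$ this is at least $c(\ell)n_\ell/4$. □

So the benchmark of [1] is itself, up to a boundary term, a nondecreasing function of the swing profile. Theorem 1 identifies the best achievable function of this kind.

## 4 A meta-algorithm without market orders

The meta-algorithm of [1] changes its weights and then repairs its inventory with a market order. We instead construct a single passive rule. By Lemma 1, jumps of any size then need no further attention.

Consider a finite or countable pool of passive rules. Assume that rule $i$ has earnings $U_i\ge0$ and offset $|z_i|\le r_i-\frac12$ on every word, where $r_i\ge1$. Choose weights $\pi_i>0$ with $\sum_i\pi_i\le1$, and set

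$$\gamma_i:=\sqrt{\max\{1,\ln(r_i/\pi_i)\}}.$$

For $\lambda\ge0$, write $s_i:=\sqrt{\lambda+\gamma_i^2}$ and define

$$f_i(x,\lambda):=s_i\exp\Big(\frac{\gamma_i(x-\lambda)}{r_is_i}-4\gamma_i^2\Big)-s_i+\gamma_i,$$

$$\Phi(\mathbf x):=\inf_{\lambda\ge0}\Big\{\lambda+\sum_i\pi_if_i(x_i,\lambda)\Big\}.$$

In a standard potential, $\lambda$ would be half the number of elapsed ticks. Such a potential can decrease during a round trip of the price, whereas by (2) passive earnings cannot. Minimizing over $\lambda$ removes the dependence on time and leaves a nondecreasing function of the vector $\mathbf U=(U_i)_i$.

---
**Algorithm 2** Passive meta-algorithm

---
1: Define $u(\omega):=\Phi(\mathbf U(\omega))-\Phi(\mathbf 0)-c(p(\omega))$ and $h(\omega):=u(\omega)-u(\omega-)$.
2: **for** $t=1,2,\dots$ **do**
3: &emsp;Post the schedule of Lemma 1 for $h$ at the current tick path $\omega$.
4: &emsp;Observe $p_t$ and append the corresponding ticks to $\omega$.
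5: **end for**

---

**Theorem 2** *The function $h$ of Algorithm 2 is a passive rule. On every price sequence and for every $i$, its earnings satisfy*

$$U\ge\max\big\{0,\ U_i-7\gamma_ir_i\sqrt{U_i}\big\}.$$

PROOF: We check the three conditions of Lemma 4 below. Every passive rule has $z(\emptyset)=\frac12$, so $\mathbf U(-)=\mathbf 0$ by (1). Together with $c(-1)=0$, this gives (i). Condition (ii) follows from Lemma 5 and the identity $c(p+1)+c(p-1)=2c(p)+1$. Condition (iii) follows from (2), because $\Phi$ is nondecreasing.

Hence $h$ is passive and $U\ge\Phi(\mathbf U)-\Phi(\mathbf 0)\ge0$. This suffices when $U_i\le49\gamma_i^2r_i^2$, and Lemma 6 covers the other case. □

**Lemma 4** *Let $u$ be a real function on words such that, for all $\omega$:*

*(i) $u(\emptyset)=u(-)=0$;*

*(ii) $u(\omega+)+u(\omega-)\le2u(\omega)$;*

*(iii) $u(\omega{+}{-})\ge u(\omega)$ and $u(\omega{-}{+})\ge u(\omega)$.*

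*Then $h(\omega)=u(\omega)-u(\omega-)$ is a passive rule, and its value satisfies $V\ge u$.*

PROOF: By (i), $h(\emptyset)=0$. By (ii), $h(\omega)\ge u(\omega+)-u(\omega)$ for every $\omega$. So on either tick the change in $V$ is at least the change in $u$, and $V\ge u$. Using (iii) as well,

$$h(\omega+)=u(\omega+)-u(\omega{+}{-})\le u(\omega+)-u(\omega)\le h(\omega),$$

$$h(\omega-)\ge u(\omega{-}{+})-u(\omega-)\ge u(\omega)-u(\omega-)=h(\omega).\qquad\square$$

**Lemma 5** *For every $\omega$, we have $\Phi(\mathbf U(\omega+))+\Phi(\mathbf U(\omega-))\le2\Phi(\mathbf U(\omega))+1$.*

PROOF:[Sketch] The two possible increments of $f_i$ sum to at most $-\partial_\lambda f_i$. At the minimizing $\lambda$, the weighted sum of these bounds is at most one. □

**Lemma 6** *If $U_i\ge49\gamma_i^2r_i^2$, then $\Phi(\mathbf U)-\Phi(\mathbf 0)\ge U_i-7\gamma_ir_i\sqrt{U_i}$.*

PROOF:[Sketch] If $\lambda$ is far below $U_i$, the exponential in $f_i$ makes up the difference. The negative terms total at most $\sqrt\lambda$. □

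### 4.1 Competing with all reversals and all spreads

Let the pool contain $K(\ell)$ and $S(\ell-1)$ for every $\ell\ge1$, each with $r=\ell$ and $\pi=\frac1{2\ell(\ell+1)}$.

**Theorem 3** *With this pool, for every $\ell\ge1$ and each $X\in\{U^K_\ell,U^S_{\ell-1}\}$, Algorithm 2 has earnings*

$$U\ge\max\big\{0,\ X-13\,\ell\sqrt{X\ln2\ell}\big\}.$$

*In particular, Theorem 1(a) holds.*

PROOF: The pool satisfies the assumptions of Theorem 2 by Section 3. We have $\gamma^2=\ln(2\ell^2(\ell+1))\le3\ln2\ell$ and $7\sqrt3<13$. The function $x\mapsto\max\{0,x-\kappa\sqrt x\}$ is nondecreasing, so Lemma 2 lets us replace $U^K_\ell$ by $c(\ell)n_\ell$. Finally, $\ell\le\sqrt{2c(\ell)}$ and $13\sqrt2<19$. □

If the price moves by at most $\Delta$ per round, then $U^S_b\le(b+1)\Delta T$ by (1). So Theorem 3 recovers the $O(\sqrt T)$ regret of [1]. On a bounded price range, as assumed in [1], the algorithm eventually beats every spread whose profit keeps growing.

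**Corollary 2** *Suppose that the prices stay in an interval of length $R$, and that $S(b)$, with $b<R$, has value $V_T(b)\to\infty$. Then Algorithm 2 satisfies*

$$\liminf_{T\to\infty}\frac{V_T}{V_T(b)}\ge\frac{R+1}{R-b}>1 .$$

PROOF: In Lemma 3, the terms with $\ell>R$ have total weight $\frac{b+1}{R+1}$ and earnings at most $c(R)$. Hence at each time some $\ell\le R$ has

$$U^K_\ell\ge\frac{R+1}{R-b}\Big(U^S_b-\frac{(b+1)R}2\Big).$$

Apply Theorem 3, and note that earnings and values differ by at most $c(R)$. □

## 5 Optimality of the guarantee

Call a nondecreasing real function $G$ of the swing profile *achievable* if some strategy has $U_T\ge G(n)$, for all $T$, on all sequences with $|p_t-p_{t-1}|=1$. Market orders are allowed.

Let the price be a simple random walk. Every trade in round $t$ then takes place at $p_t$, so (1) holds for any strategy, with $h$ its holdings. Thus $U_t-t/2$ is a martingale. Writing $n(t)$ for the profile at time $t$, every achievable $G$ satisfies

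$$\mathbb E\,G(n(\tau))\le\mathbb E\tau/2\quad\text{for all bounded stopping times }\tau. \tag{3}$$

**Lemma 7** *Under simple random walk, the phases of $K(\ell)$ have i.i.d. durations $\theta$, with mean $\mu=2c(\ell)$ and variance $\mu(2\mu-1)/3$. Moreover, $\Pr[\theta>2\mu k]\le2^{-k}$ for all integers $k\ge0$.*

PROOF: In each phase, $y+\frac12$ evolves like the absolute value of a simple random walk started at $\frac12$, until it reaches $\ell+\frac12$. So $\theta$ is a gambler's ruin time with distances $i=\ell$ and $j=\ell+1$ to the barriers. Such a time has mean $ij$ and variance $ij(i^2+j^2-2)/3$. Independence is the strong Markov property.

From any state, the remaining duration has mean $(\ell-y)(\ell+1+y)\le\mu$. It therefore exceeds $2\mu$ with probability at most $\frac12$, and iterating gives the tail bound. □

PROOF OF THEOREM 1(b):[Sketch] Fix $n$, and run the walk until its profile dominates $n$. By Lemma 7, coordinate $\ell$ takes about $2c(\ell)n_\ell$ steps. All coordinates grow at once, so the waiting time is the maximum of these times. Monotonicity and (3) bound $G(n)$ by half its expectation. □

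The next theorem shows that the learning cost in Theorem 1(a) has the right order.

**Theorem 4** *Let $\kappa_1,\kappa_2,\ldots\ge0$. If $\max_\ell c(\ell)(n_\ell-\kappa_\ell\sqrt{n_\ell})-C_0$ is achievable for some constant $C_0$, then*

$$\liminf_{\ell\to\infty}\frac{\kappa_\ell}{\sqrt{\ln\ell}}\ge\frac2{\sqrt3}.$$

PROOF:[Sketch] After $t$ steps of the walk, the promise at scale 1 leaves only $O(\sqrt t)$ of the expected earnings unspent. The fluctuations at scale $\ell$ are Gaussian of order $\ell\sqrt t$. The MM can therefore afford to pay only on a tail of probability $O(1/\ell)$. □

Finally, the absence of market orders and of a volatility bound costs nothing for any guarantee of this type, even in lower-order terms.

**Theorem 5** *Every achievable $G$ is guaranteed on all price sequences by a strategy that uses only limit orders.*

PROOF: Let $\xi_1,\xi_2,\dots$ be fair signs, and put

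$$\varphi(\omega):=\sup_\tau\mathbb E\big[G(n(\omega\xi_1\cdots\xi_\tau))-\tau/2\big],$$

where $\tau$ ranges over bounded stopping times. Then $\varphi(\omega)\ge G(n(\omega))$, and $\varphi(\emptyset)\le0$ by (3). Taking one step before continuing shows that $\varphi(\omega+)+\varphi(\omega-)\le2\varphi(\omega)+1$. In particular, $\varphi$ is finite by induction.

Inserting $+-$ or $-+$ into a word lowers no swing count, so $\varphi(\omega{+}{-})$ and $\varphi(\omega{-}{+})$ are at least $\varphi(\omega)$. An initial $-$ changes no swing count, because the first swing is upward. So $\varphi(-)=\varphi(\emptyset)$.

Lemma 4 now applies to $u=\varphi-\varphi(\emptyset)-c(p)$, and gives $U\ge G(n)$. □

## 6 Examples

We compute the long-run profit per round for three price processes on $\{0,\dots,N-1\}$, each started at $0$:

- the sawtooth $0,N-1,0,N-1,\dots$;
- independent uniform prices;
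- a simple random walk that stays put whenever it would leave the range.

Fix $1\le\ell\le N$ and $0\le a<N-\ell$. The strategy $S(\ell-1)$ sells a share at $a+\ell$ and buys it back at $a$ once for every round trip of the price between $\{p\le a\}$ and $\{p\ge a+\ell\}$. In the three examples, a round trip has mean duration

$$2,\qquad\frac N{a+1}+\frac N{N-\ell-a},\qquad2N\ell .$$

Dividing $\ell$ by this duration and summing over $a$ gives the profit rate of $S(\ell-1)$. The rate of $K(\ell)$ follows from its definition.

| Prices | $S(\ell-1)$ | $K(\ell)$ | Best $K$ / best $S$ as $N\to\infty$ |
|---|---|---|---|
| Sawtooth | $\frac{\ell(N-\ell)}2$ | $\frac{\ell(\ell+1)}2$ | 4 |
| Independent uniform | $\frac{\ell(N-\ell)(N-\ell+2)}{6N}$ | $\frac{\ell(\ell+1)(2N-2\ell+1)}{6N}$ | 2 |
| Random walk | $\frac{N-\ell}{2N}$ | $\frac12$ | 1 |

Table 1: Exact profit per round, for $1\le\ell<N$. By Theorem 3, Algorithm 2 earns at least the best rate in each row.

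The first row shows that the factor 4 in Corollary 1 is tight. In the second row, the best spread earns about $2N^2/81$ per round and the best reversal about $4N^2/81$.

The strategy $K(\ell)$ posts a large block at one price, which strains the assumption that prices are exogenous. Part of the gain is available with small orders. The strategy $2S(b)-S(2b+1)$ posts at most two shares at any price. By Lemma 3 it is a mixture of $K(b+1),\dots,K(2b+1)$, so it still loses at most $c(p)$. On the sawtooth with $N=2b+2$, it earns twice as much as the best spread.

## A Deferred proofs

**Proof of Lemma 2.** We work on the tick path. We claim that one of two descriptions always applies.

- *Falling phase.* The windows are $[m,m+\ell-1]$ and $[m,m+\ell]$, where $m$ is the lowest price of the phase. The holdings are $-m$.
- *Rising phase.* The windows are $[m-\ell+1,m]$ and $[m-\ell,m]$, where $m$ is the highest price of the phase. The holdings are $-m-1$.

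The first applies initially, with $m=0$. In a falling phase there are three cases.

1. A down-tick at $y=0$ slides both windows. The strategy buys one share and $m$ decreases by one.
2. An up-tick at $y=\ell-1$ slides only the narrow window. The strategy sells $\ell+1$ shares, and a rising phase begins with extreme $m+\ell$ and $y=0$.
3. Any other tick changes only $y$.

The rising phase is symmetric, which proves the claim.

It follows that $z=y+\frac12$ in a falling phase and $z=-(y+\frac12)$ in a rising phase. By (1), a tick against the direction of the phase adds $y+1=c(y+1)-c(y)$ to the earnings. A tick in the direction of the phase adds $-y$, which is $c(y-1)-c(y)$ if $y\ge1$ and zero if $y=0$. Each completed phase therefore contributes $c(\ell)$, and the current phase contributes $c(y)$.

Suppose that $k$ phases have been completed. Number the phases $0,\dots,k$, so that the even ones are falling, and let phase $i$ begin at time $e_i$. Choose a time in each phase at which its extreme is attained. The prices at these times alternate with gaps of at least $\ell$, so $n_\ell\ge k$.

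Conversely, let $t_0<\dots<t_j$ witness $j$ swings. We show by induction that $e_i$ exists and $e_i\le t_i$. This is clear for $i=0$. If $e_{i-1}\le t_{i-1}$ and phase $i-1$ were still running at $t_i$, then that phase would contain a move of at least $\ell$ against its direction. This would force $y\ge\ell$ at $t_i$, which is impossible. Hence $k\ge j$. □

For the next two proofs, write

$$A(\mathbf x,\lambda):=\lambda+\sum_i\pi_if_i(x_i,\lambda).$$

Dropping the index $i$, put

$$\eta:=\frac{\gamma}{rs},\qquad v:=\eta(x-\lambda),\qquad g:=se^{v-4\gamma^2}.$$

Then $f=g-(s-\gamma)$, with $0\le s-\gamma\le\sqrt\lambda$ and $\eta r=\gamma/s\le1$.

**Proof of Lemma 5.** Let $|z|\le r-\frac12$. Since $e^w\le1+w+w^2$ for $|w|\le1$,

$$f(x+\tfrac12+z,\lambda)+f(x+\tfrac12-z,\lambda)-2f(x,\lambda)\le g\Big(\eta+\frac{2\gamma^2}{s^2}\Big).$$

Differentiation gives

$$\partial_\lambda f=g\Big(\frac{1-v}{2s^2}-\eta\Big)-\frac1{2s}.$$

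With $w=v-4\gamma^2$, the two right-hand sides sum to $\frac1{2s}\big(e^w(1-w)-1\big)\le0$. Therefore

$$f(x+\tfrac12+z,\lambda)+f(x+\tfrac12-z,\lambda)-2f(x,\lambda)\le-\partial_\lambda f(x,\lambda). \tag{4}$$

Now let $\mathbf x=\mathbf U(\omega)$, where $\omega$ has length $t$. By (1), $0\le x_i\le r_it$, and so $|v_i|\le t+\lambda$. Also $s_ie^{-4\gamma_i^2}\le\sqrt\lambda+1$, $s_i\ge1$ and $\eta_i\le1$. Thus $f_i$ and $\partial_\lambda f_i$ are bounded uniformly in $i$ on bounded intervals of $\lambda$. It follows that $A(\mathbf x,\cdot)$ is continuously differentiable, and may be differentiated term by term.

Since $A\ge\lambda-\sqrt\lambda$, it has a minimizer $\lambda^*\ge0$, and its right derivative there is nonnegative. Use $\lambda^*$ as a candidate at both successors of $\omega$. By (1) and (4),

$$\Phi(\mathbf U(\omega+))+\Phi(\mathbf U(\omega-))-2\Phi(\mathbf x)\le-\sum_i\pi_i\,\partial_\lambda f_i(x_i,\lambda^*)\le1.\qquad\square$$

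**Proof of Lemma 6.** Write $x=U_i$ and drop the index $i$. For every $\lambda$,

$$A(\mathbf U,\lambda)\ge\lambda-\sqrt\lambda+\pi g .$$

If $\lambda\ge x$, this is at least $x-\sqrt x$, because $x\ge1$.

Suppose instead that $\lambda\le x$. Since $\pi s\eta=\pi\gamma/r\ge e^{-\gamma^2}$,

$$\pi g\ge\frac{e^{v-5\gamma^2}}\eta\ge\frac{v-5\gamma^2}{\eta}=x-\lambda-5\gamma rs .$$

Moreover, $s\le\sqrt{x+\gamma^2}\le\sqrt{50x/49}$. In both cases, therefore, $A(\mathbf U,\lambda)\ge x-6.1\,\gamma r\sqrt x$.

It remains to subtract

$$\Phi(\mathbf 0)\le A(\mathbf 0,0)=\sum_j\pi_j\gamma_je^{-4\gamma_j^2}\le1\le\tfrac17\gamma r\sqrt x.\qquad\square$$

**Proof of Theorem 1(b).** Fix a profile $n\ne0$. Below, $\ell$ ranges over the finitely many indices with $n_\ell\ge1$.

Let $\tau_\ell$ be the time at which the random walk completes $n_\ell$ phases of $K(\ell)$, and let $\tau=\max_\ell\tau_\ell$. By Lemma 2, $n(\tau)\ge n$ coordinatewise. Apply (3) to $\min\{\tau,k\}$ and let $k\to\infty$. Since $G\ge G(0)$, Fatou's lemma gives

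$$G(n)\le\mathbb E\,G(n(\tau))\le\mathbb E\tau/2=\mathbb E\max_\ell c(\ell)Y_\ell,\qquad Y_\ell:=\frac{\tau_\ell}{2c(\ell)}.$$

By Lemma 7, $Y_\ell$ is a sum of $n_\ell$ i.i.d. variables of mean one, whose sub-exponential norm is bounded by an absolute constant. Bernstein's inequality [18, Theorem 2.8.1] gives an absolute constant $C_1$ such that, for all $x\ge0$,

$$\Pr\big[Y_\ell>n_\ell+C_1(\sqrt{n_\ell x}+x)\big]\le2e^{-x}.$$

Put

$$N_\ell:=n_\ell+C_1\big(\sqrt{4n_\ell\ln2\ell}+4\ln2\ell\big),\qquad M:=\max_\ell c(\ell)N_\ell .$$

Replacing $x$ by $x+4\ln2\ell$ yields

$$\Pr\big[Y_\ell-N_\ell>C_1(\sqrt{n_\ell x}+x)\big]\le2(2\ell)^{-4}e^{-x}.$$

Integrating this tail gives $\mathbb E(Y_\ell-N_\ell)_+\le C_1\sqrt{n_\ell}/(4\ell^4)$. Since $c(\ell)\le\ell^2$, we also have $c(\ell)\sqrt{n_\ell}\le\ell\sqrt M$. Hence

$$G(n)\le M+\sum_\ell c(\ell)\,\mathbb E(Y_\ell-N_\ell)_+\le M+C_1\sqrt M .$$

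At an index attaining $M$, we have $\sqrt M\le c(\ell)\sqrt{N_\ell}=O\big(c(\ell)\sqrt{n_\ell\ln2\ell}\big)$. So the last term is absorbed into the constant $C$. □

**Proof of Theorem 4.** Run the random walk for $t$ steps and define

$$X_\ell(t):=\frac{c(\ell)\big(n_\ell(t)-\kappa_\ell\sqrt{n_\ell(t)}\big)-t/2}{\sqrt{t/2}}.$$

By (3), $\mathbb E\max\{X_1(t),X_\ell(t)\}\le C_0/\sqrt{t/2}$. The count $n_1(t)$ is binomial with parameters $t$ and $\frac12$, so $\mathbb E|X_1(t)|\le1+\kappa_1$. Since $\max\{X_1,X_\ell\}\ge(X_\ell)_+-|X_1|$, we obtain

$$\limsup_{t\to\infty}\mathbb E\,(X_\ell(t))_+\le1+\kappa_1 .$$

By Lemmas 2 and 7, $n_\ell(t)$ is a renewal process with mean gap $\mu=2c(\ell)$. The renewal central limit theorem states that $(n_\ell(t)-t/\mu)/\sqrt{t/\mu}$ converges in law to $\sigma_\ell Z$, where $Z$ is standard normal and

$$\sigma_\ell^2=\frac{\operatorname{Var}\theta}{\mu^2}=\frac{2\mu-1}{3\mu}.$$

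Thus $X_\ell(t)$ converges in law to $\sqrt{c(\ell)}\,(\sigma_\ell Z-\kappa_\ell)$. By Fatou's lemma,

$$\Pr[\sigma_\ell Z\ge\kappa_\ell+1]\le\mathbb E(\sigma_\ell Z-\kappa_\ell)_+\le\frac{1+\kappa_1}{\sqrt{c(\ell)}}\le\frac{\sqrt2\,(1+\kappa_1)}{\ell}.$$

Since $\ln\Pr[Z\ge x]\sim-x^2/2$ as $x\to\infty$, this forces $\kappa_\ell+1\ge(1-o(1))\,\sigma_\ell\sqrt{2\ln\ell}$. As $\sigma_\ell^2\to\frac23$, the theorem follows. □
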